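# On the nonconvergence of solutions to differential inclusions associated with pointwise constrained problems with analytic data

Claude

*Autonomous unpublished manuscript*

*Abstract*— **In finite dimension, steepest descent of a regular subanalytic cost on a compact convex subanalytic set converges to a critical point. By Simon's theorem, the same holds for precompact trajectories of unconstrained analytic elliptic functionals. We prove that these two facts have no common extension. On the unit disc we construct a second order, strongly elliptic, quadratic functional with polynomial coefficients, acting on vector functions constrained to a compact convex semialgebraic set. For a nonempty open set of initial data, its trajectories accumulate on a whole circle of global minimizers, and no Kurdyka–Łojasiewicz inequality holds on that circle. Every method satisfying the usual sufficient decrease and relative error conditions fails in the same way, on an open set depending on its constants. A second example, with analytic coefficients, uses only sign constraints and one prescribed integral. It is a system of orders two and six, its circle consists of local minimizers, and discrete steps are required to be short. The scalar second order case is left open.**

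**Notation:**

$B$: open unit disc of $\mathbf R^2=\mathbf C$, with polar coordinates $x=re^{i\theta}$

$\langle\cdot,\cdot\rangle$: real scalar product or duality pairing

$\|\cdot\|_0$, $\mathrm d_0$: norm and distance in $L^2$

$\|\cdot\|$: norm of the Sobolev space $X$, with $\|\cdot\|_0\le\|\cdot\|$

$\phi'$, $\phi''$: first and second differentials of $\phi$

$I_K$: indicator function of $K$

$t_+=\max\{t,0\}$

$c$, $C$: positive constants which may change from line to line

## I. Introduction

We study the minimization problem

$$\min_K\phi. \tag{MP}$$

Here $X$ is a Hilbert Sobolev space of vector functions on a bounded domain, and $\phi$ is a continuous polynomial of degree two on $X$. The closed convex set $K\subset X$ is defined by a pointwise constraint $u(x)\in S$ and by linear equalities. We always assume ellipticity: for some $\lambda,c>0$,

$$\phi''(w,w)+\lambda\|w\|_0^2\ge c\|w\|^2\quad\text{for all }w\in K-K. \tag{H1}$$

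The steepest descent dynamics of (MP) is the differential inclusion in $L^2$

$$u'(t)\in-\partial(\phi+I_K)(u(t)),\qquad u(0)=u_0\in K. \tag{1}$$

Stationarity is measured by

$$\sigma(u)=\sup_{\bar u\in K\setminus\{u\}}\frac{\langle\phi'(u),u-\bar u\rangle_+}{\|u-\bar u\|}.$$

We write $\sigma_0(u)\ge\sigma(u)$ for the same quantity with $\|\cdot\|_0$ in the denominator.

We use the following standard facts ([5]; [2], Theorem 2.4.15). Problem (1) has a unique global solution, and the $L^2$ distance between two solutions grows at most by the factor $e^{\lambda t}$. Moreover,

$$\frac{d}{dt}\phi(u(t))=-\|u'(t)\|_0^2=-\sigma_0(u(t))^2\ \text{ a.e.},\qquad e^{-\lambda t}\sigma_0(u(t))\ \text{ is nonincreasing}. \tag{2}$$

The basic question is whether $u(t)$ converges. In finite dimension, Nistri and Quincampoix [12] proved convergence and finite length for regular subanalytic data, under a nondegeneracy condition on the constraint. Their tool is the nonsmooth Łojasiewicz inequality of [4]. For quadratic costs with affine constraints the convergence is exponential [10]. Gradient trajectories of definable $C^1$ functions have recently been shown not to oscillate at all [9]. In function spaces, Simon [16] proved convergence for analytic elliptic functionals without inequality constraints.

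It is natural to expect a theorem containing both [12] and [16]. Abstract results derive convergence for (1) from a Kurdyka–Łojasiewicz inequality [6], [8], but that inequality has to be verified. Colombo, Spolaor and Velichkov [8] did so for particular obstacle and thin obstacle functionals, and observed that Simon's reduction does not apply to such constraints. To our knowledge, it has remained open whether analytic data suffice in general.

The counterexamples we know do not decide this. The nonconvergent gradient flows of [13], [1], [14] have an oscillating nonanalytic function in their data. The example of slow convergence in ([8], Example 1.4) has a nonanalytic constraint. The quadratic forms of ([11], Section 10.1), which violate the Łojasiewicz inequality, are not elliptic.

We show that the answer is negative, even for quadratic costs. Theorem 2 gives a second order system with polynomial data and a compact convex semialgebraic set $S$. Theorem 3 gives a system of orders two and six in which $S$ is an orthant. Both follow from a trapping criterion, Theorem 1.

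The criterion also covers discrete methods. We call $u\mapsto u^+$, with $u,u^+\in K$, an *$M$-descent step* if

$$\|u^+-u\|_0^2+\sigma(u^+)^2\le M\big(\phi(u)-\phi(u^+)\big). \tag{3}$$

This is a weak form of the sufficient decrease and relative error conditions of [3].

In both examples the oscillation is created by the constraint. A convex subproblem with analytic data has a solution which oscillates periodically in the logarithm of the distance to a point or to a curve. A small coupling converts this oscillation into a spiral valley of $\phi$.

The spiral valley is the classical device of [13], [1]. Self-similar oscillation is well known in optimal control. The profile in Lemma 2 is Robbins' [15], and Lemma 1 was suggested by the spiral extremals of [7], [17]. What is new here is the spiral minimizer of a second order system, the conversion of such oscillations into nonconvergence, and a trapping argument valid for all steps (3).

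## II. Main Results

### A. A criterion for nonconvergence

For $\gamma>2$, $\omega>0$ and $\kappa\in(0,1)$ put

$$e_0(\delta,y)=\delta^\gamma\big(1-\kappa\cos(y+\omega\log\delta)\big),\qquad\delta>0,\ y\in\mathbf R/2\pi\mathbf Z .$$

The next two hypotheses say that $\phi$ reduces approximately to $e_0$ near a circle.

**(H2)** There are a continuous family $U(\delta,y)\in K$, defined for small $|\delta|$, a $C^1$ function $e(\delta,y)$, and numbers $r_0>0$, $\beta>\gamma$, such that $\phi(U)\le e+C\delta_+^\beta$ and the following holds. Put

$$\Gamma=\{U(0,y):y\in\mathbf R/2\pi\mathbf Z\},\qquad\mathcal N=\{u\in K:\ \phi(u)<1,\ \mathrm d_0(u,\Gamma)<2r_0\}.$$

On $\mathcal N$ there are $\|\cdot\|_0$-Lipschitz functions $\delta(u),y(u)$ which take the values $\delta,y$ at $U(\delta,y)$. With $U$ and $e$ evaluated at $(\delta(u),y(u))$, every $u\in\mathcal N$ satisfies

$$\phi(u)\ge e+c\|u-U\|^2-C\delta_+^\beta, \tag{4}$$

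$$\phi(u)\le e+C\big(\sigma(u)^2+\delta_+^\beta\big), \tag{5}$$

$$|\nabla e|\le C\big(\sigma(u)+\delta_+^\beta\big). \tag{6}$$

**(H3)** We have $e=0$ for $\delta\le0$. For some $A>0$, the difference $\tilde e=e/A-e_0$ satisfies, for small $\delta>0$,

$$|\tilde e|+|\partial_y\tilde e|+\delta|\partial_\delta\tilde e|\le\varepsilon_0\delta^\gamma .$$

*Theorem 1:* For all $\gamma>2$ and $\omega>0$ there are $\kappa\in(0,1)$ and $\varepsilon_0>0$ such that (H1)–(H3) imply the following, after $r_0$ is decreased if necessary.

(i) $\Gamma$ is a circle of local minimizers of (MP), on which $\phi=0$.

(ii) For every $M$ there is a nonempty relatively open set $T\subset K$, as close to $\Gamma$ in $X$ as we wish, which is invariant under all $M$-descent steps with $\|u^+-u\|_0\le r_0$. Every sequence of $M$-descent steps in $T$ has $\Gamma$ as its set of cluster points. If $\phi\ge0$ on $K$, the bound on the steps is not needed.

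(iii) For $u_0$ in a nonempty relatively open subset of $K$, the solution of (1) has limit set $\Gamma$ in $X$. In particular it does not converge and has infinite length in $L^2$.

(iv) No point of $\Gamma$ has a neighborhood in $K$ on which $\psi'(\phi(u))\,\sigma_0(u)\ge1$ whenever $\phi(u)>0$, with $\psi$ increasing, continuous on $[0,\infty)$ and $C^1$ on $(0,\infty)$.

*Proof.* Put $k=\gamma/\omega$ and $G_\kappa(s)=e^{ks}(1-\kappa\cos s)$. For a real lift of $y$ and $s=y+\omega\log\delta$ we have

$$e_0=e^{-ky}G_\kappa(s).$$

Choose $s_0\in(0,\pi)$ with $G_1'(s)\neq0$ for $0<|s|\le s_0$, and let $\Lambda=\frac12\min G_1(\pm s_0)$. For $\kappa$ close to $1$ and some $b>0$, the function $G=G_\kappa$ satisfies

$$G(0)<\Lambda-b,\qquad G(\pm s_0)>\Lambda+b,\qquad|G'|\ge b\ \text{ on }\{|s|\le s_0,\ |G-\Lambda|\le b\}. \tag{7}$$

Fix this $\kappa$, and choose $\varepsilon_0$ so that

$$\varepsilon_0e^{ks_0}\le\tfrac b4\min\{1,\omega\},\qquad\varepsilon_0(1+\omega^{-1})\le\tfrac12(1-\kappa)\min\{1,k\}.$$

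Rescaling $\phi$, we may assume $A=1$. After decreasing $r_0$, (4) and (H3) give

$$\phi(u)\ge c\big(\delta_+^\gamma+\|u-U\|^2\big)\quad\text{on }\mathcal N. \tag{8}$$

Since $\phi\le0$ on $\Gamma$, this proves (i).

For $|s|\le s_0$ the quantities $\delta^\gamma$ and $e^{-ky}$ are comparable. If moreover $\delta$ is small, (4), (5) and (H3) yield

$$G(s)-\tfrac b2\le e^{ky}\phi(u)\le G(s)+\tfrac b2+Ce^{ky}\sigma(u)^2. \tag{9}$$

For small $\varepsilon>0$, let $T$ be the set of $u\in\mathcal N$ such that $\delta>0$, $\phi(u)<\varepsilon$ and, for some lift of $y$,

$$|s|<s_0,\qquad\phi(u)<\Lambda e^{-ky}.$$

The lift is unique. The set $T$ is open in $K$, and it contains $U(\delta,-\omega\log\delta)$ for small $\delta>0$. By (8), both $\delta$ and the distance to $\Gamma$ in $X$ tend to zero uniformly on $T$ as $\varepsilon\to0$. Below, $o(1)$ refers to this limit, and constants may depend on $M$.

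Let $u\in T$, and let $u\mapsto u^+$ be an $M$-descent step of length at most $r_0$. If $\phi\ge0$ on $K$, this bound follows from (3) for small $\varepsilon$. Then $u^+\in\mathcal N$, so $\phi(u^+)\ge0$, and

$$\Delta:=\phi(u)-\phi(u^+)\le C\delta^\gamma .$$

Hence $\|u^+-u\|_0\le C\delta^{\gamma/2}=o(1)\,\delta$. The coordinates of $u^+$ therefore satisfy $\delta^+/\delta=1+o(1)$, $y^+-y=o(1)$ and $s^+-s=o(1)$. By (9), $G(s)<\Lambda+b/2$, so by (7) $|s|$ stays a fixed distance below $s_0$. Thus $|s^+|<s_0$.

Suppose that $\phi(u^+)\ge\Lambda e^{-ky^+}$. Then

$$\Delta<\Lambda\big(e^{-ky}-e^{-ky^+}\big)\le C\delta^\gamma\|u^+-u\|_0\le C\delta^\gamma\sqrt\Delta ,$$

and (3) gives $\sigma(u^+)\le C\delta^\gamma$. We also have $e^{ky^+}\phi(u^+)=\Lambda+o(1)$, so (9) gives $|G(s^+)-\Lambda|\le b$. Now $\delta\,\partial_\delta e_0=\omega e^{-ky}G'(s)$. By (7) and (H3) it follows that

$$|\partial_\delta e(\delta^+,y^+)|\ge c\,\delta^{\gamma-1}.$$

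On the other hand, (6) bounds this derivative by $C\delta^\gamma$. This is impossible for small $\varepsilon$, so $u^+\in T$.

We next show that a descent sequence cannot stall in $T$. We have $(\partial_y-\omega^{-1}\delta\,\partial_\delta)e_0=-ke_0$. By (H3) and the choice of $\varepsilon_0$, this implies $|\nabla e|\ge c\delta^\gamma$. By (6),

$$\sigma(u)\ge c\delta^\gamma\ge c\,\phi(u)\quad\text{on }T.$$

A sequence $(u_n)$ of $M$-descent steps in $T$ thus satisfies $\phi(u_n)-\phi(u_{n+1})\ge c\,\phi(u_{n+1})^2$. Hence $\phi(u_n)\to0$. By (8), $\delta_n\to0$ and $\|u_n-U(\delta_n,y_n)\|\to0$. Since $|s_n|<s_0$, we get $y_n\to+\infty$, while $y_{n+1}-y_n\to0$. This proves (ii).

By (2), $u(n)\mapsto u(n+1)$ is an $M$-descent step with $M=1+e^{2\lambda}$. The points of $\Gamma$ are stationary, so its length is at most $(1+e^\lambda)\,\mathrm d_0(u(n),\Gamma)$. This is less than $r_0$ for $u(n)\in T$ and small $\varepsilon$. Thus (ii) applies to $(u(n))$ whenever $u_0\in T$. Since $\sup_{n\le t\le n+1}\|u(t)-u(n)\|_0\to0$ and $\phi(u(t))\to0$, (8) gives (iii).

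Finally, suppose that the inequality in (iv) holds on a neighborhood of a point of $\Gamma$. Along a trajectory from (iii) we have $\phi>0$, and (2) gives $\|u'\|_0\le-\frac d{dt}\psi(\phi(u))$ in that neighborhood. The part of the trajectory inside it has finite length. But the trajectory crosses the neighborhood infinitely often, and $y$ increases by a fixed amount at each crossing. This contradiction proves (iv). □

### B. A second order problem with polynomial data

*Theorem 2:* There exist a compact convex semialgebraic set $S\subset\mathbf R^9$ with nonempty interior and a functional

$$\phi(u)=\int_B\big[Q_1(\nabla u)+Q_0(u)+L(x,u,\nabla u)\big]\,dx$$

with the following properties. The quadratic forms $Q_1,Q_0$ have constant coefficients, and $Q_1$ is positive definite. The function $L$ is affine in $(u,\nabla u)$, with coefficients polynomial in $x$. Let $K$ be the set of $u\in H^1(B;\mathbf R^9)$ such that $u(x)\in S$ a.e. and the first six components equal given polynomials on $\partial B$. Then $\phi\ge0$ on $K$, and conclusions (i)–(iv) of Theorem 1 hold.

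*Proof.* We begin with a convex problem whose minimizer spirals. Put $D=\partial_1+i\partial_2$, $\bar D=\partial_1-i\partial_2$ and $a=-(4+2i)$. For $q=(f,g,h)$ with values in $\mathbf C^3$ define

$$Q(\nabla q)=\tfrac1{20}\big(|\nabla f|^2+|\nabla g|^2\big)+\tfrac{69}{20}|Df|^2+\tfrac{29}{20}|\bar Dg|^2+\mathrm{Re}\big(a\,\bar Dg\,\overline{Df}\big)+6|\nabla h|^2,$$

$$N(q)=\max_{|\alpha|=1}\big(|8f-4\alpha^2g|+36\,\mathrm{Re}(\alpha h)\big).$$

The form $Q$ is positive definite because $6.9\cdot2.9>20=|a|^2$. The function $N$ is convex and semialgebraic. Let

$$q_*=(f_*,g_*,h_*)=\big(r^{2+2i},\ r^{2+2i}e^{2i\theta},\ r^2e^{i\theta}\big),\qquad\nu=\big(8r^{2i},\ -4r^{2i}e^{2i\theta},\ 36e^{i\theta}\big).$$

Then $q_*\in C^{1,1}(\bar B)$, and on $\partial B$ it equals the polynomial $(1,x^2,x)$.

*Lemma 1:* We have $\langle\nu,q\rangle\le N(q)$ for all $q\in\mathbf C^3$, and $\langle\nu,q_*\rangle=N(q_*)=40r^2$. For $q\in q_*+H_0^1$,

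$$\int_B\big[Q(\nabla q)+N(q)\big]=c_*+\int_BQ(\nabla(q-q_*))+\int_B\big[N(q)-\langle\nu,q\rangle\big], \tag{10}$$

where $c_*$ is the value of the left side at $q_*$.

*Proof.* The first inequality follows by taking $\alpha=e^{-i\theta}$. Clearly $\langle\nu,q_*\rangle=40r^2$. Moreover, $N(q_*)/r^2$ is the maximum over $t$ of

$$4\sqrt{1+8\sin^2t}+36\cos t\le4+32(1-\cos t)+36\cos t\le40 .$$

The first variation of $\int Q$ in a direction $w\in H^1_0$ is $-\int\langle\mathcal Lq,w\rangle$, where

$$\mathcal Lq=\big(7\Delta f+a\bar D^2g,\ \ 3\Delta g+\bar aD^2f,\ \ 12\Delta h\big).$$

We have $D(r^se^{ij\theta})=(s-j)r^{s-1}e^{i(j+1)\theta}$ and $\bar D(r^se^{ij\theta})=(s+j)r^{s-1}e^{i(j-1)\theta}$. For $s=2+2i$,

$$7s^2+a\,s(s+2)=56i+(8-56i)=8,$$

$$3(s^2-4)+\bar a\,s(s-2)=(-12+24i)+(8-24i)=-4 .$$

Also $12\Delta h_*=36e^{i\theta}$. Hence $\mathcal Lq_*=\nu$, and (10) follows by expanding $Q$ around $q_*$. □

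*The problem.* Take $\kappa$ from Theorem 1 with $\gamma=10$ and $\omega=1$. For $p,f\in\mathbf C$ with $|p|>1$, put $\delta=|p|-1$ and

$$W(p,f)=\eta\,(\delta^2-|f|^2)_+^4\Big(c_0\delta-\mathrm{Re}\big(c_1f\,p/|p|\big)\Big).$$

Put $W=0$ for $|p|\le1$. Here $\eta>0$ will be small, and

$$\frac1{c_0}=\pi\int_0^1(1-t^2)^4dt,\qquad\frac\kappa{c_1}=\pi\int_0^1(1-t^2)^4t^{1+i}dt .$$

The last integral is half the value of Euler's Beta function at $(1+i/2,5)$, so it is not zero.

The function $W$ is semialgebraic and $C^3$. For $|p|\le2$, its derivatives of order $j\le3$ are bounded by $C\eta\,\delta_+^{9-j}$. Hence, with $m=C\eta$ for a suitable $C$, the function

$$F(q,p)=N(q)+W(p,f)+m(|p|^2+|f|^2)$$

is convex on $\{|q|\le2,\ |p|\le2\}$. Let $v_1$ be its maximum there plus $2$. We write $u=(q,p,v)\in\mathbf C^3\times\mathbf C\times\mathbf R$ and $\rho=40r^2+mr^4$, and we define

$$S=\{|q|\le2,\ \ |p|\le2,\ \ F(q,p)\le v\le v_1\},$$

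$$\phi(u)=\int_B\Big[Q(\nabla q)+\tfrac12|\nabla p|^2+\tfrac12|\nabla(v-\rho)|^2+v-m(|p|^2+|f|^2)\Big]-c_* .$$

The boundary condition is $q=q_*$ on $\partial B$. These data have the stated form, and (H1) holds.

*The reduced function.* For $u\in K$ let $z=(1+\delta)e^{iy}$ be the mean value of $p$. This defines $\delta(u)$, and also $y(u)$ when $z\ne0$. Put

$$U=\big(q_*,\ z,\ F(q_*,z)\big)\in K,\qquad F(q_*,z)=\rho+W(z,f_*)+m|z|^2 .$$

Define $e=\int_BW(z,f_*)\,dx$. It vanishes for $\delta\le0$. For $0<\delta\le1$, the substitution $t=r^2$ gives

$$e=\pi\int_0^\delta W(z,t^{1+i})\,dt=\eta\,\delta^{10}\big(1-\kappa\cos(y+\log\delta)\big).$$

Thus (H3) holds with $A=\eta$ and $\tilde e=0$. It remains to verify (H2), which we do with $\beta=14$.

*Proof of (4) and (5).* By (10), every $u\in K$ satisfies

$$\phi(u)=\int_B\Big[Q(\nabla(q-q_*))+\tfrac12|\nabla p|^2+\tfrac12|\nabla(v-\rho)|^2+W(p,f)\Big]+\ell(u),$$

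where

$$\ell(u)=\int_B\big[v-F(q,p)\big]+\int_B\big[N(q)-\langle\nu,q\rangle\big]\ge0 .$$

In particular $\phi(U)=e+\frac12\|\nabla_xW(z,f_*)\|_0^2\le e+C\delta_+^{16}$. Put

$$E=\|q-q_*\|^2+\|p-z\|^2+\|\nabla(v-\rho)\|_0^2+\ell(u).$$

Taylor's formula gives $|\int W(p,f)-e|\le C\eta(\delta_+^8\sqrt E+E)$. For small $\eta$, Poincaré's inequality then yields

$$\phi(u)\ge e+cE-C\eta^2\delta_+^{16}\quad\text{for all }u\in K. \tag{11}$$

Since $e\ge\eta(1-\kappa)\delta_+^{10}$ and $\delta\le1$, we get $\phi\ge cE\ge0$ on $K$ for small $\eta$.

Now let $\phi(u)<1$, so that $E$, $\|u\|$ and $\sigma(u)$ are bounded. Put $w=u-U$. The last component of $w$ has gradient of norm at most $\sqrt E+C\delta_+^8$. Its integral is

$$\int_B\big[v-F(q,p)\big]+\int_B\big[F(q,p)-F(q_*,z)\big]=O(\sqrt E).$$

Hence

$$\|w\|\le C(\sqrt E+\delta_+^8), \tag{12}$$

and (4) follows from (11).

The $q$ component of $w$ vanishes on $\partial B$, and its $p$ component has mean zero. As $m$ is small, $\phi''(w,w)\ge0$. Therefore

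$$\phi(u)=\phi(U)+\langle\phi'(u),w\rangle-\tfrac12\phi''(w,w)\le e+C\delta_+^{16}+\sigma(u)\|w\| .$$

Together with (11) and (12), this gives

$$E+\|w\|^2\le C\big(\sigma(u)^2+\delta_+^{16}\big), \tag{13}$$

and then (5).

*Proof of (6).* We may assume $|z|<3/2$. Let $\chi(p,v)$ be a smooth cutoff which equals $1$ on $\{|p|\le3/2,\ v\le v_1-1\}$, and vanishes if $|p|\ge7/4$ or $v\ge v_1-1/2$. Let $\xi\in\{1,i\}$, and let $\partial_\xi$ be the derivative with respect to $p$ in the direction $\xi$. For small $|t|$, the map

$$(q,p,v)\mapsto\big(q,\ p+t\chi\xi,\ v+F(q,p+t\chi\xi)-F(q,p)\big)$$

sends $S$ into $S$. The term $N$ cancels in the last component, and $W$ is $C^3$. So the map sends $u$ to $u+tY(u)+O(t^2)$ in $H^1$, where

$$Y=(0,Y_p,Y_v)=(0,\ \chi\xi,\ \chi\,\partial_\xi F)$$

is a $C^2$ function of $u$. Using both signs of $t$, we obtain $|\langle\phi'(u),Y(u)\rangle|\le C\sigma(u)$. Explicitly,

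$$\langle\phi'(u),Y(u)\rangle=\int_B\Big[\langle\nabla p,\nabla Y_p(u)\rangle+\langle\nabla(v-\rho),\nabla Y_v(u)\rangle+\chi\,\partial_\xi W(p,f)\Big].$$

The function $U$ is Lipschitz in $x$, and $\nabla_xY(U)=(0,0,\nabla_x\partial_\xi W(z,f_*))=O(\delta_+^7)$. The chain rule gives $\|\nabla_xY(u)\|_0\le C(\|w\|+\delta_+^7)$. The first two terms therefore contribute $O(E+\|w\|^2+\delta_+^{14})$.

By Taylor's formula, the integral of the third term is

$$\int_B\partial_\xi W(z,f_*)\,dx+O(\delta_+^7\|w\|+\|w\|^2).$$

The leading term is the derivative of $e$ with respect to $z$ in the direction $\xi$. Now (13) and the boundedness of $\sigma(u)$ give (6), and Theorem 1 applies. □

### C. A problem with sign constraints

The set $S$ above is curved. We now show that classical obstacles suffice when higher order terms are allowed. Let $\Omega=(-12,12)\times(\mathbf R/6\pi\mathbf Z)$.

*Theorem 3:* There exist an integer $d$, trigonometric polynomials $c_j(x_2)$, $1\le j\le d$, and constants $\eta,m_0>0$ and $c_*$ with the following property. For $u=(v,\zeta_1,\dots,\zeta_d)\in X=H^1(\Omega)\times H^3(\Omega)^d$ let

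$$\phi(u)=\int_\Omega\Big[\tfrac12|\nabla v|^2-\tfrac12v^2+\sum_j\big(\tfrac12|\nabla\Delta\zeta_j|^2+720\,\zeta_j\big)+\eta\,v\,g[\zeta]\Big]-c_*,$$

where $g[\zeta]=x_1^8\sum_jc_j(x_2)\zeta_j$. Let $K$ be defined by

$$v\ge0,\qquad\zeta_j\ge0,\qquad\int_\Omega v=m_0,$$

together with $v=0$ on $\partial\Omega$ and suitable Dirichlet data for $\zeta_j,\partial_1\zeta_j,\partial_1^2\zeta_j$, constant on each boundary circle. Then conclusions (i)–(iv) of Theorem 1 hold.

*Proof.* We need two lemmas. The first describes Robbins' chattering profile [15]; we include a direct proof.

*Lemma 2:* There is a nonconstant, continuous, periodic function $P\ge0$ such that $Z(x)=x_+^6P(\log x)$ belongs to $C^4(\mathbf R)$ and $\mu=720-Z^{(6)}$ is a nonnegative measure carried by $\{Z=0\}$.

*Proof.* Let $\tau>1$ and $l=\tau-1$. On $[1,\tau]$ put

$$Z(x)=(x-1)^2(x-\tau)^2\big(a_0+a_1(x-1)/l+(x-1)^2\big).$$

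Extend $Z$ by $Z(\tau x)=\tau^6Z(x)$ for $x>0$, and by zero for $x\le0$. The derivatives of orders $2$, $3$, $4$ match at $\tau$ if and only if

$$a_0+a_1+l^2=\tau^4a_0,$$

$$a_1+2l^2+2\tau^4a_0=\tau^3(a_1-2a_0),$$

$$5l^2+2a_1+\tau^4a_0=\tau^2(l^2-2a_1+a_0).$$

The first and third equations give

$$a_0=\frac{3l^2}{2\tau^4+5\tau^2+2},\qquad a_1=\frac{l^2(\tau^4-5\tau^2-5)}{2\tau^4+5\tau^2+2}.$$

The second equation becomes

$$3\big[(\tau^3-1)(\tau^4-1)-2\tau^3(\tau+1)\big]=(\tau^3+1)(2\tau^4+5\tau^2+2).$$

The two sides are $5592<5852$ at $\tau=3$ and $46275>38610$ at $\tau=4$. We fix a root $\tau\in(3,4)$. Then $a_0>0$ and $0<a_1<l^2/2$, so $Z>0$ on $(1,\tau)$.

Between consecutive points $\tau^j$ we have $Z^{(6)}=720$. Also $Z^{(5)}(1+)=120(a_1/l-2l)<0$. The jump of $Z^{(5)}$ at $\tau$ is therefore $l\,(Z^{(5)}(1+)-720)<0$, and by scaling all its jumps are negative. Finally, $Z^{(j)}=O(x^{6-j})$ at $0$ for $j\le5$. Thus $\mu$ is the sum of $720\,dx$ on $\{x<0\}$ and of positive atoms at the zeros $\tau^j$. □

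Let $J_0,J_1$ be the Bessel functions, let $R\approx3.83$ be the first positive zero of $J_1$, and put $\lambda_0=-J_0(R)>0$. Define $V_0=J_0(|x|)+\lambda_0$ for $|x|\le R$, and $V_0=0$ elsewhere. Then $V_0\ge0$, $V_0\in C^{1,1}$, and $-\Delta V_0-V_0=-\lambda_0$ for $|x|<R$.

Let $V$ be the translate of $V_0$ centered at $(\delta-R,3y)$, where $|\delta|\le1$, and let $\mathcal B$ be its supporting disc. This disc meets $\{x_1>0\}$ exactly when $\delta>0$. Put $m_0=\int V_0$.

*Lemma 3:* Uniformly in $\delta$ and $y$,

$$\int_\Omega(|\nabla w|^2-w^2)+C\Big(\int_{\Omega\setminus\mathcal B}|w|\Big)^2\ge c\|w\|_{H^1}^2$$

for all $w\in H^1_0(\Omega)$ such that $\int w=\int x_1w=\int w\sin(x_2/3-y)=0$.

*Proof.* Otherwise, compactness gives parameters $\delta,y$ and a nonzero $w\in H_0^1(\mathcal B)$ which satisfies the three conditions and $\mathcal Q(w,w):=\int(|\nabla w|^2-w^2)\le0$.

By the Dirichlet spectrum of the disc, $\mathcal Q$ has exactly one negative eigenvalue on $H^1_0(\mathcal B)$, and its kernel is spanned by $\partial_1V,\partial_2V$. Moreover, $\mathcal Q(V,\cdot)=-\lambda_0\int(\cdot)$, so $\mathcal Q(V,V)<0$. Hence $\mathcal Q$ is nonnegative on functions of integral zero, and vanishes there only on its kernel.

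Thus $w$ is a combination of $\partial_1V$ and $\partial_2V$. The last two conditions force $w=0$, by parity and because $\int V_0>0$ and $\int V_0\cos(x_2/3)>0$. The latter holds since $R/3<\pi/2$. □

*The coupling.* The function $P$ has period $\log\tau$ and mean $P_0>0$. For some positive multiple $\omega$ of $2\pi/\log\tau$, the mean $P_1$ of $P(t)e^{-i\omega t}$ is nonzero. Take $\kappa$ and $\varepsilon_0$ from Theorem 1, with this $\omega$ and $\gamma=35/2$. For constants $A_0>0$ and $A_1\in\mathbf C$, put

$$\Theta_0(t,y)=A_0-\mathrm{Re}\big(A_1e^{i(y+\omega t)}\big).$$

For $\delta>0$, integration in $t$ gives

$$\frac{\lambda_0}2\int_0^\delta\!\!\int_{\mathbf R}\Big(\delta-x_1-\frac{t^2}{2R}\Big)_+^2x_1^{14}\,\Theta_0(\log x_1,y)\,dt\,dx_1=c\int_0^\delta(\delta-x_1)^{5/2}x_1^{14}\,\Theta_0(\log x_1,y)\,dx_1. \tag{14}$$

The Beta function does not vanish at $(15+i\omega,7/2)$. We can therefore choose $A_0,A_1$ so that (14) equals $e_0(\delta,y)$.

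Let $t_j=(j/d)\log\tau$ and $Z_j=(x_1)_+^6P(\log x_1+t_j)$. These rescaled profiles also satisfy Lemma 2, with measures $\mu_j$. We prescribe $\zeta_j-Z_j\in H^3_0(\Omega)$ and set

$$c_j(x_2)=\frac1d\Big(\frac{A_0}{P_0}-\mathrm{Re}\Big(\frac{A_1}{P_1}e^{i(x_2/3-\omega t_j)}\Big)\Big).$$

Writing $\mathbf Z=(Z_1,\dots,Z_d)$, we have

$$g[\mathbf Z]=(x_1)_+^{14}\,\Theta(\log x_1,x_2/3).$$

Here $\Theta$ and $\partial_y\Theta$ are Riemann sums, which converge uniformly to $\Theta_0$ and $\partial_y\Theta_0$ as $d\to\infty$. Denote the uniform error by $\epsilon_d$.

Put $U=(V,\mathbf Z)$. Choose $c_*$ so that

$$e:=\phi(U)=\eta\int_\Omega Vg[\mathbf Z].$$

This is possible because the other terms of $\phi(U)$ do not depend on $\delta,y$. The function $e$ is $C^1$ and vanishes for $\delta\le0$.

For small $\delta>0$ put $t=x_2-3y$. The integrands of $e$ and of (14) are supported in a rectangle $0<x_1<\delta$, $|t|\le C\sqrt\delta$. On this rectangle,

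$$V=\frac{\lambda_0}2\Big(\delta-x_1-\frac{t^2}{2R}\Big)_+^2+O(\delta^3),\qquad\partial_\delta V=\lambda_0\Big(\delta-x_1-\frac{t^2}{2R}\Big)_++O(\delta^2).$$

Also $\partial_ye=\eta\int V(x_1)_+^{14}\,\partial_y\Theta$. Comparing with (14) and its derivatives, we find that $\tilde e=e/\eta-e_0$ satisfies

$$|\tilde e|+|\partial_y\tilde e|+\delta|\partial_\delta\tilde e|\le C(\epsilon_d+\sqrt\delta)\,\delta^{35/2},$$

with $C$ independent of $d$ and $\eta$. We fix $d$ so large that (H3) holds. Hypothesis (H1) is clear. It remains to verify (H2) for small $\eta$ and $r_0$, which we do with $\beta=18$.

*Proof of (4) and (5).* Near $\Gamma$ define

$$\delta(u)=R+\frac1{m_0}\int x_1v,\qquad y(u)=\arg\int v\,e^{ix_2/3}.$$

Write $w=u-U=(w_0,\mathbf w)$, with $\mathbf w=(w_1,\dots,w_d)$. Then $w_0$ satisfies the three conditions of Lemma 3. The set $\mathcal N$ is bounded in $X$, and $\|w\|_0\le Cr_0$ on it.

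By Lemma 2 and the equation for $V$,

$$\langle\phi'(U),w\rangle=\ell+\eta\int w_0\,g[\mathbf Z]+\eta\int Vg[\mathbf w],$$

where

$$\ell=\lambda_0\int_{\Omega\setminus\mathcal B}v+\sum_j\int\zeta_j\,d\mu_j\,dx_2\ \ge\ \lambda_0\int_{\Omega\setminus\mathcal B}|w_0|+720\sum_j\int_{x_1<0}|w_j| .$$

Split the first coupling integral along $\partial\mathcal B$ and the second along $\{x_1=0\}$. Their total contribution is at most $C\eta(\ell+\delta_+^9\|w\|)$ in absolute value. For small $\eta$ and $r_0$, using Lemma 3, we obtain

$$\langle\phi'(U),w\rangle\ge\tfrac12\ell-C\delta_+^9\|w\|,\qquad\phi''(w,w)\ge c\|w\|^2-\tfrac14\ell .$$

Expanding $\phi$ around $U$ gives (4). Adding the two inequalities gives

$$\sigma(u)\|w\|\ge\langle\phi'(u),w\rangle\ge c(\ell+\|w\|^2)-C\delta_+^{18},$$

and so

$$\ell+\|w\|^2\le C\big(\sigma(u)^2+\delta_+^{18}\big). \tag{15}$$

Since $\phi(u)=e+\langle\phi'(u),w\rangle-\frac12\phi''(w,w)$, (5) follows.

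*Proof of (6).* Fix $i\in\{1,2\}$. Let $\xi$ be a smooth divergence free field, equal to the $i$-th unit vector within distance $1$ of $\mathcal B$ and zero beyond distance $2$. We take translates of one fixed field, so all bounds are uniform. Let $\Phi_t$ be its flow.

The transformation $u\mapsto u_t=(v\circ\Phi_{-t},\zeta)$ preserves $K$, and $\|u_t-u\|_0\le C|t|\,\|u\|$. A change of variables gives

$$I(u):=\frac d{dt}\phi(u_t)\Big|_{t=0}=-\int\langle(\nabla\xi)\nabla v,\nabla v\rangle+\eta\int v\,\langle\xi,\nabla g[\zeta]\rangle .$$

The function $I$ is Lipschitz on bounded subsets of $X$. Moreover, $I(U)$ equals $\partial_\delta e$ for $i=1$ and $\partial_ye/3$ for $i=2$. Since $\nabla\xi=0$ on $\mathcal B$,

$$I(u)-I(U)=\eta\int w_0\langle\xi,\nabla g[\mathbf Z]\rangle-\eta\int\partial_iV\,g[\mathbf w]+O(\|w\|^2).$$

Splitting the integrals as before, we get

$$|I(u)-I(U)|\le C\big(\ell+\delta_+^9\|w\|+\|w\|^2\big). \tag{16}$$

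Let $\tilde u$ minimize $\phi+\frac\lambda2\|\cdot-u\|_0^2$ on $K$. Its optimality condition and (H1) give

$$c\|u-\tilde u\|^2\le\langle\phi'(u),u-\tilde u\rangle\le\sigma(u)\|u-\tilde u\| .$$

Comparing $\tilde u$ with $\tilde u_t$ for both signs of $t$ gives $|I(\tilde u)|\le C\|\tilde u-u\|_0$. Hence $|I(u)|\le C\sigma(u)$. Since $\sigma$ is bounded on $\mathcal N$, (15) and (16) now yield (6), and Theorem 1 applies. □

*Remark 1:* Both examples are systems, and both are degenerate by design. Theorem 2 uses a nondiagonal principal part, and Theorem 3 uses terms of order six. We do not know whether a scalar second order obstacle problem with analytic data can have a bounded nonconvergent trajectory.

## III. Examples

The first example identifies two algorithms covered by our results. The other two compare Theorem 2 with the finite dimensional theory.

*Example 1.* Consider the projected gradient method in $X$,

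$$u^+=\Pi_K\big(u-t\nabla\phi(u)\big),\qquad0<t<2/L,\quad L=\|\phi''\| .$$

The variational inequality of the projection gives

$$\phi(u)-\phi(u^+)\ge(1/t-L/2)\|u^+-u\|^2,\qquad\sigma(u^+)\le(1/t+L)\|u^+-u\| .$$

Similarly, for $0<t<1/\lambda$, the proximal step $u^+=\arg\min_K\big(\phi+\frac1{2t}\|\cdot-u\|_0^2\big)$ satisfies

$$\phi(u)-\phi(u^+)\ge\frac1{2t}\|u^+-u\|_0^2,\qquad\sigma(u^+)\le\frac1t\|u^+-u\|_0 .$$

Thus (3) holds in both cases. The two maps are Lipschitz, in $X$ and $L^2$ respectively, and they fix $\Gamma$. Their steps are therefore short near $\Gamma$. On the problems of Theorems 2 and 3, each method fails to converge from a nonempty open set of starting points.

*Example 2.* In Theorem 2, replace $K$ by its subset $K_n$ of polynomials of degree at most $n$, where $n\ge2$. This set contains $\big((1,x^2,x),0,v_1\big)$. It is compact and convex, and it is semialgebraic by the Tarski–Seidenberg theorem. By the finite dimensional theory [4], [12], every trajectory of every such Galerkin approximation converges and has finite length. These conclusions are lost for the problem on $K$ itself.

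*Example 3.* A continuous subanalytic function on a compact subanalytic set has finitely many critical values. This also fails in function spaces. In the definition of $W$, replace $p/|p|$ by $1$. Then $e=\eta\,G(\log\delta)$ for $\delta>0$, where $G$ is the function in (7) with $k=10$. The estimates (11) and $\phi(U)\le e+C\delta_+^{16}$ remain valid.

For large $j$, minimize $\phi$ over the weakly closed set

$$\{u\in K:\ \delta(u)>0,\ |\log\delta(u)+2\pi j|\le s_0\}.$$

Since $G(s-2\pi j)=e^{-20\pi j}G(s)$, (7) and (11) show that the minimizer satisfies the last inequality strictly. It is therefore a local minimizer of (MP), and its value lies between two fixed positive multiples of $e^{-20\pi j}$. This quadratic problem with polynomial data has infinitely many local minimum values, accumulating at its global minimum.
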